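\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\bm{W}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\cc}{\bm{c}}
\newcommand{\mm}{\bm{m}}
\newcommand{\one}{\bm{1}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bD}{\bm{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Optimal Degree of Randomness in Experiments with Heavy-Tailed Log-Linear Response}
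\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the difference-in-means estimator in a two-arm experiment on $N$ subjects, under equal or unequal allocation. The mean response is log-linear in a fixed number of covariates with a log-concave density, and the coefficients lie in a compact convex set containing zero. Suppose the heaviest tail of the mean response has index $\alpha\in(1,2)$. Then complete randomization and all block designs have mean squared error (MSE) $N^{-2(1-1/\alpha)}$; all rates are up to factors $N^{o(1)}$. In the Neyman model, with an unobserved component of bounded mean square, we prove that the minimax MSE over all designs is $N^{-\sin(\pi/\alpha)}$. Every design attaining this rate has a correlation matrix with largest eigenvalue $N^{1-\sin(\pi/\alpha)}$, so the optimal degree of randomness is polynomially far from both blocking and perfect balance. With Poisson noise, design alone restores root-$N$ efficiency when $\alpha>\pi/(\pi-1)$, and we also bound the tail criterion of Kapelner et al.\ (2021). These two Poisson bounds are sharp for an exponential covariate as the lower limit on its coefficient tends to $-\infty$. The designs offset the most extreme subjects by extrapolating from the others.\\~\\
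{\bf Keywords:} experimental design, optimal design, blocking, heavy tails, minimax rate, restricted randomization
\end{abstract}

\section{Background}\label{sec:intro}

An experimenter has $N$ \emph{subjects} with known \emph{covariates}, assigns a fixed number of them to treatment and the rest to control, and reports the difference between the two average \emph{responses}. The law of the assignment is the \emph{design}. Making the design less random can improve the balance of the observed covariates, but it exposes the estimator to the unobserved ones. How much randomness should be given up?

\citet{Azriel2022} take up this question for the usual response types. Following \citet{Kapelner2021}, they compare designs by the worst case, the mean and the tail of the MSE. Complete randomization is best for the first criterion and, under equal allocation, a single mirrored pair of allocations (\emph{perfect balance}) is best for the second. Blocking is asymptotically best for the third under their boundedness conditions.

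We return to the three criteria for their log-linear model when the covariates are long-tailed. The design then determines the estimator's rate of convergence, and we find the best rate over all designs. The next two subsections describe what is known for light and for heavy tails.

\subsection{Light-Tailed Response}

Without assumptions linking covariates to responses, balancing the covariates cannot lower the worst case MSE \citep{Kallus2018}. \citet{Hull2026} and \citet{Sudijono2026} solve the minimax problem for bounded responses jointly over designs and estimators. When the covariates are informative, one can use blocks or pairs \citep{Bai2022}, rerandomization \citep{Morgan2012} or the Gram--Schmidt walk \citep{Harshaw2024}; see \citet{Rao2025} for unequal allocation.

The closest work to ours is that of \citet{Cytrynbaum2026}, who obtains minimax rates over all designs for the variance in excess of the efficiency bound. His covariates are bounded and his responses have finite variance. In such settings complete randomization already has MSE of order $1/N$. Design improves the constant and the lower-order terms.

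\subsection{Heavy-Tailed Response}

Counts such as purchases per customer or cases per town are often dominated by a few subjects. Log-linear models produce this pattern easily. If a baseline size has a Pareto tail, its logarithm has an exponential tail, and a mean that is log-linear in this covariate is an unknown power of the size. \citet{Zaidi2026} report that blocking removes only a small share of the variance in simulations with skewed data. \citet{Chen2026} study inference when a few subjects dominate. We know of no result giving the best rate that a design can achieve here.

\citet{Azriel2022} simulate exponential covariates and find their conclusions unchanged. Their coefficients give the mean count a tail index of about $8.7$. We show that blocking loses a power of $N$ in the tail criterion once the index is below $4$, and in the MSE itself once it is below $2$.

\subsection{The Randomness-Imbalance Tradeoff}

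Blocking fails because the subject with the largest mean has no close neighbor. That subject can only be offset by many smaller ones, and the offset must work for every value of the unknown coefficients. This is a problem of extrapolation. Extrapolation needs large oscillating weights, and large weights cost randomness. We solve the resulting tradeoff by letting the regression coefficient be complex, which turns it into an extremal problem for harmonic functions.

Several of our tools are borrowed. Complex analysis has been used for related extremal problems on polynomials with bounded coefficients \citep{Borwein1999} and on population recovery \citep{Moitra2013,Polyanskiy2017}. Our rounding step is a grouped version of the cube method \citep{Deville2004,Chauvet2006}. We also use the norming-set argument of \citet{Jetter1999} and the $\bar\partial$ estimate of \citet{Hormander1990}.

Section~\ref{sec:setup} gives the model, Section~\ref{sec:methods} the results and the design, and Section~\ref{sec:discussion} their limits. The proofs are in the Supplementary Material.

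\section{Problem Setup}\label{sec:setup}

Subject $i$ has covariates $\x_i\in\mathbb{R}^p$ and potential outcomes $y_{T,i}$ and $y_{C,i}$. Let $W_i\in\{0,1\}$ indicate treatment. A design is a law for $\W$. It may depend on the covariates and on the model described below, but not on the outcomes.

\begin{assumption}\label{ass:design}
Exactly $\theta N$ subjects are treated, and $\E W_i=\theta$ for every $i$. The proportion $\theta$ stays bounded away from $0$ and $1$.
\end{assumption}

The estimand is $\tau:=N^{-1}\sum_i(y_{T,i}-y_{C,i})$ and $\hat\tau$ is the difference in means. Put $v_i:=y_{T,i}/\theta+y_{C,i}/(1-\theta)$ and let $\bS$ be the correlation matrix of $\W$. Then $\hat\tau-\tau=N^{-1}(\W-\theta\one)^\top\vv$, so
\begin{equation}\label{eq:mse}
\MSE:=\E_{\W}(\hat\tau-\tau)^2=\frac{\theta(1-\theta)}{N^2}\,\vv^\top\bS\vv .
\end{equation}

The observed covariates contribute $\exp(\beta_0\pm\beta_T+\bbeta^\top\x_i)$ to the two potential outcomes, where $\beta_0$ and $\beta_T$ are fixed. Thus
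\[
\vv=\bmu+\z,\qquad \mu_i=C_0\,e^{\bbeta^\top\x_i},
\]
where $C_0$ is bounded away from $0$ and $\infty$ and $\z$ is the unobserved component.

\begin{assumption}\label{ass:covariates}
The $\x_i$ are independent draws from a log-concave density $f$ on $\mathbb{R}^p$. Neither $p$ nor $f$ depends on $N$.
\end{assumption}

\begin{assumption}\label{ass:coefficients}
The unknown $\bbeta$ lies in a fixed compact convex set $\Omega$ containing zero, and the \emph{tail index}
\[
\alpha:=\inf_{\bbeta\in\Omega}\ \sup\big\{t>0:\ \E\, e^{t\bbeta^\top\x_1}<\infty\big\}
\]
satisfies $1<\alpha<\infty$.
\end{assumption}

All three assumptions are in force throughout. We write
\[
\gamma:=1-1/\alpha .
\]
The covariates may be dependent. Exponential, Laplace and logistic covariates are all covered. We call the special case with $p=1$, standard exponential $x_i$ and $\Omega=[-a,1/\alpha]$, $a\ge0$, the \emph{exponential model}.

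Every criterion is computed conditionally on the covariates. We write $X_N=N^{e+o_P(1)}$ if $\log X_N/\log N\to e$ in probability over the covariates, and similarly for inequalities.

\section{Analyzing Designs}\label{sec:methods}

Two quantities summarize a design:
\[
\cB:=\sup_{\bbeta\in\Omega}\bmu^\top\bS\bmu,\qquad \Lambda:=\lambda_{\max}(\bS).
\]
The first is the imbalance in the observed covariates. The second measures the loss of randomness \citep{Efron1971}. It is about $1$ under complete randomization and equals $N$ under perfect balance.

A \emph{block design} partitions the subjects, possibly at random, and completely randomizes a proportion $\theta$ of each block to treatment, independently across blocks. It has $\Lambda\le2$. Our first result shows that no design this random can change the rate.

\begin{theorem}\label{thm:familiar}
\begin{enumerate}[(i)]
\item If $\alpha<2$, every sequence of designs with $\Lambda=N^{o_P(1)}$ has $\cB=N^{2/\alpha+o_P(1)}$.
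\item For any $\alpha$, every sequence of block designs has $\cB\ge N^{2/\alpha-o_P(1)}$.
\end{enumerate}
\end{theorem}

The proof of (i) uses only that $\bS$ is a correlation matrix. It therefore also applies to the Gram--Schmidt walk with assignment probability $1/2$ and a fixed positive robustness parameter, whatever kernel is used. The designs in (i) have MSE $N^{-2\gamma+o_P(1)}$ under each of the next two criteria. All the theorems of this section are proved in Section~\ref{app:theorems}.

\subsection{The Worst Case MSE}

In the Neyman model $\z$ is a fixed real vector. We let nature choose both $\bbeta$ and $\z$. For $q\in[2,\infty]$ define
\[
\mathrm{WC}_q:=\sup\big\{\MSE:\ \bbeta\in\Omega,\ \|\z\|_q\le N^{1/q}\big\}.
\]
Multiplying the radius by a constant does not affect the results. With $q=2$ the unobserved component has bounded mean square, which accommodates Poisson noise as well as misspecification of the mean. With $q=\infty$ it is bounded. The worst case criterion of \citet{Azriel2022} bounds all of $\vv$, whereas here only $\z$ is bounded. The following is our main result.

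\begin{theorem}\label{thm:worst}
Let $\alpha<2$. Then
\begin{equation}\label{eq:sine}
\inf_{\W}\mathrm{WC}_2=N^{-\sin(\pi/\alpha)+o_P(1)},
\end{equation}
and every sequence of designs attaining this rate has
\begin{equation}\label{eq:degree}
\Lambda=N^{1-\sin(\pi/\alpha)+o_P(1)} .
\end{equation}
More generally, for $q\in[2,\infty]$ and $\ell:=1-1/q$,
\[
\inf_{\W}\mathrm{WC}_q=N^{-\min\{1,\ 2\ell\sin(\pi\gamma/(2\ell))\}+o_P(1)} .
\]
\end{theorem}

The exponents depend on $p$, $f$ and $\Omega$ only through $\alpha$, and they do not depend on the allocation ratio. Since $\sin(\pi/\alpha)=\sin(\pi\gamma)>2\gamma$, all block designs lose a power of $N$. Perfect balance does worse still, as its $\mathrm{WC}_2$ does not tend to zero. Equation~\ref{eq:degree} locates the optimal degree of randomness between them. For bounded $\z$, the rate $N^{-1+o_P(1)}$ is attainable exactly when $\alpha\ge3/2$.

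\subsection{The Mean MSE}

In this subsection and the next, the potential outcomes are independent Poisson variables with the log-linear means of Section~\ref{sec:setup}. Let $\bD$ be the diagonal covariance matrix of $\z$. Its entries are of order $\mu_i$, and
\begin{equation}\label{eq:mean}
\E_{\z}\MSE=\frac{\theta(1-\theta)}{N^2}\big(\bmu^\top\bS\bmu+\operatorname{tr}\bD\big).
\end{equation}
The trace contributes a term of order $1/N$ that no design can change. We call a sequence of designs \emph{efficient} if the ratio of \eqref{eq:mean} to that term tends to one in probability, uniformly in $\bbeta\in\Omega$.

\begin{theorem}\label{thm:mean}
\begin{enumerate}[(i)]
\item We have $\inf_{\W}\sup_{\bbeta\in\Omega}\E_{\z}\MSE\le N^{-\min\{1,\pi\gamma\}+o_P(1)}$. Efficient designs exist if $\alpha>\pi/(\pi-1)\approx1.467$.
\item In the exponential model,
\[
\inf_{\W}\sup_{\bbeta\in\Omega}\E_{\z}\MSE\ge N^{-\min\{1,\ \pi\gamma(a+1)/(a+1/\alpha)\}-o_P(1)} .
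\]
\end{enumerate}
\end{theorem}

Letting $a\to\infty$ shows that neither the exponent nor the threshold in (i) can be improved under our assumptions. Table~\ref{tab:rates} compares the rates.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
Tail index $\alpha$ & $6/5$ & $4/3$ & $3/2$ & $9/5$\\ \hline
Block designs, worst case or mean & 0.333 & 0.500 & 0.667 & 0.889\\
Best design, worst case with $q=2$ & 0.500 & 0.707 & 0.866 & 0.985\\
Best design, worst case with $q=\infty$ & 0.518 & 0.765 & 1 & 1\\
Guarantee of Theorem~\ref{thm:mean}(i), mean & 0.524 & 0.785 & 1 & 1
\end{tabular}
\caption{The exponent $e$ in the MSE rate $N^{-e}$.}\label{tab:rates}
\end{table}

\subsection{The MSE's Tail}

The approximate tail criterion is the mean of the MSE over $\z$ plus $c$ standard deviations, for a fixed $c>0$. As in \citet{Azriel2022}, we rescale it and drop the trace term, leaving
\[
\tilde Q:=\sup_{\bbeta\in\Omega}\Big\{\bmu^\top\bS\bmu+c\sqrt{\operatorname{Var}_{\z}(\vv^\top\bS\vv)}\Big\}.
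\]
The loss of randomness enters through $\cR:=\operatorname{tr}[(\bS\bD)^2]$. Under their conditions, blocking achieves order $\sqrt N$. Let $\gamma_0\approx0.528$ be the root of $\gamma\sin(1/\gamma)=1/2$ in $(1/\pi,2/\pi)$, which corresponds to $\alpha\approx2.117$, and put
\[
e(\gamma):=\begin{cases}
2-\pi\gamma & \text{if }\gamma\le1/\pi,\\
1-\gamma\sin(1/\gamma) & \text{if }1/\pi<\gamma<\gamma_0,\\
1/2 & \text{if }\gamma\ge\gamma_0 .
\end{cases}
\]

\begin{theorem}\label{thm:tail}
\begin{enumerate}[(i)]
\item We have $\inf_{\W}\tilde Q\le N^{e(\gamma)+o_P(1)}$.
\item For every $\eps>0$ there is an $a$ such that, in the exponential model, $\inf_{\W}\tilde Q\ge N^{e(\gamma)-\eps}$ with probability tending to one.
\item Every sequence of block designs has $\tilde Q\ge N^{2/\alpha-o_P(1)}$, and $2/\alpha>e(\gamma)$ whenever $\alpha<4$.
\end{enumerate}
\end{theorem}

\subsection{A Design That Attains the Rates}\label{sec:design}

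Place the origin in the interior of the support of $f$. Divide the subjects by $\|\x_i\|$ into shells whose radii decrease geometrically, and a core of radius at most $\sqrt{\log N}$. Each subject $i$ outside the core receives a vector $\cc^{(i)}$ of small \emph{extrapolation weights}. These are carried by subjects inside its shell's inner radius, sum to one, and make $\sum_jc^{(i)}_j\mu_j$ close to $\mu_i$ for all $\bbeta\in\Omega$. They are constructed in Section~\ref{app:weights}.

Let $M$ be the number of monomials in $p$ variables of degree at most $m:=\lceil\log^2N\rceil$. Give every subject the treatment probability $\theta$, and call a subject \emph{undecided} while its probability lies in $(0,1)$. Process the shells from the outside in.
\begin{enumerate}
\item \emph{Balance.} Split the shell's undecided subjects into groups of $2M$, leaving fewer than $2M$ aside. For each group, consider the polytope of vectors in $[0,1]^{2M}$ that give the same $M$ weighted sums of monomials as the current probabilities. Independently across groups, move to a random vertex whose mean is the current vector. Repeat until fewer than $2M$ subjects of the shell are undecided.
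\item \emph{Extrapolate.} Assign each remaining subject $i$ of the shell by a coin with its current probability. If this changes its probability by $\xi_i$, subtract $\xi_i\cc^{(i)}$ from the vector of probabilities.
\end{enumerate}
Finally, apply Step 1 to the core and round its remaining subjects at random, preserving their means and their total.

The weights depend on two parameters, $\ell$ and $r$. The first is matched to the criterion. The second controls how much randomness is kept.

\begin{proposition}\label{prop:design}
Let $\ell\in(0,1]$ and $r\in(0,1)$ satisfy $P\ge0$, where
\begin{equation}\label{eq:PA}
P:=\gamma-\frac{2\ell}{\pi}\arcsin r,\qquad A:=\frac{\pi P}{2}+\ell r .
\end{equation}
For every $\eps>0$ the shells and weights can be chosen so that, with probability tending to one, the procedure satisfies Assumption~\ref{ass:design} and the following hold.
\begin{enumerate}[(i)]
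\item $\cB\le N^{\eps}(1+N^{2-2A})$.
\item If $\ell=1-1/q$ with $q\in[2,\infty]$, then $\z^\top\bS\z\le N^{\eps}(N+N^{2-2\ell r})$ whenever $\|\z\|_q\le N^{1/q}$.
\item If $\ell=\gamma/2$, then $\sqrt{\cR}\le N^{\eps}(N^{1/2}+N^{1-\gamma r})$ for all $\bbeta\in\Omega$.
\end{enumerate}
This remains true if $\alpha$ is replaced throughout by any number in $(1,\alpha)$.
\end{proposition}

On the exceptional event we use complete randomization.

\section{Discussion}\label{sec:discussion}

Under the conditions of \citet{Azriel2022}, blocking is asymptotically both balanced and fully random. With heavy tails the two goals conflict at the level of rates, and Theorem~\ref{thm:worst} gives the best compromise.

The answer also depends on the response type. Suppose the noise variance is proportional to $\mu_i^2$, as in the Weibull survival model of \citet{Azriel2022}. For $\alpha<2$ the trace term in \eqref{eq:mean} then already reaches $N^{-2\gamma+o_P(1)}$, and no design has a better mean MSE rate than complete randomization.

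Our lower bounds concern the difference in means. They do not constrain an estimator that fits the log-linear model, and we expect such an estimator to converge at the root-$N$ rate for all $\alpha>1$. The bounds measure how much of that work can be done before any outcome is seen.

The results determine exponents only. The hidden factors include powers of $\log N$ that grow with $p$, so we make no claim about small experiments. The design needs the tail index, or a lower bound on it. For the mean and tail criteria we have not found the exact exponent for each fixed $\Omega$. Growing dimension and sequential assignment also remain open.

\appendix
\pagebreak
\begin{center}\Large Supplementary Material\end{center}

\section{Technical Proofs}

Write $L:=\log N$ and $b:=1/\alpha=1-\gamma$. Constants $C$ do not depend on $N$. Terms $o(1)$ are deterministic and uniform in the subject, in $\bbeta$ and in the design. Bounded factors do not affect exponents, so we take $C_0=1$. Translating the covariates also changes $\bmu$ by a bounded factor. In Sections~\ref{app:sample}, \ref{app:weights} and \ref{app:design} we therefore assume that the origin is interior to the support of $f$.

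\subsection{The Covariate Sample}\label{app:sample}

\begin{lemma}\label{lem:sample}
With probability tending to one, the following hold.
\begin{enumerate}[(a)]
\item $\max_i\|\x_i\|\le CL$.
\item $\min_if(\x_i)\ge N^{-1-o(1)}$.
\item $\sup_{\bbeta\in\Omega}\sum_i\mu_i^\alpha\le N^{1+o(1)}$.
\item In the cubic grid of mesh $L^{-5}$, every cell within distance $CL+1$ of the origin whose expected number of subjects is at least $L^2$ contains at least half that expected number.
\end{enumerate}
\end{lemma}

\begin{proof}
A log-concave density satisfies $f(\x)\le Ce^{-\|\x\|/C}$. This gives (a). It also gives $\E f(\x_1)^{-t}=\int f^{1-t}<\infty$ for $0<t<1$, so (b) follows from Markov's inequality and a union bound. For (c), fix $\delta>0$. On a finite $\delta$-net of $\Omega$ we have $\sum_i\mu_i^{\alpha-\delta}=O_P(N)$. By (a), passing to the power $\alpha$ and to all of $\Omega$ costs a factor $N^{C\delta}$. Part (d) follows from Chernoff's bound, since the number of cells is polynomial in $L$.
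\end{proof}

We work on this event through Section~\ref{app:design}. By (c),
\begin{equation}\label{eq:moments}
\bbeta^\top\x_i\le(b+o(1))L,\qquad \sum_i\mu_i\le N^{1+o(1)},\qquad \sum_i\mu_i^2\le N^{\max\{1,2b\}+o(1)} .
\end{equation}
The tail index enters the proof of Proposition~\ref{prop:design} only through \eqref{eq:moments}, which explains its last sentence. Since $m\ge L^2$, the degree-$m$ Taylor polynomial of $e^{\bbeta^\top\x}$ has error at most $N^{-10}$ on $\|\x\|\le CL+1$ for large $N$.

The next lemma replaces a point on the segment from $0$ to $\x_i$ by a combination of actual subjects.

\begin{lemma}\label{lem:local}
Fix $\eta\in(0,1)$. For large $N$, every subject $i$ and every $d\in[\eta/2,1]$, there is a vector $\bom_d\in\mathbb{R}^N$, supported on subjects within distance $1$ of $\bm y:=(1-d)\x_i$, such that
\[
\one^\top\bom_d=1,\quad \|\bom_d\|_1\le2,\quad \|\bom_d\|_\infty\le N^{-d+o(1)},\quad \sup_{\bbeta\in\Omega}\big|\bmu^\top\bom_d-e^{\bbeta^\top\bm y}\big|\le3N^{-10}.
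\]
\end{lemma}

\begin{proof}
Choose $\delta_0\le p^{-1/2}$ and $c_0\in(0,1)$ with $f\ge c_0$ on $[-\delta_0,\delta_0]^p$. Let $Q$ be the cube with center $\bm y$ and half-width $\eta\delta_0/2$. Each point of $Q$ equals $(1-d)\x_i+d\bm u$ for some $\bm u\in[-\delta_0,\delta_0]^p$. Log-concavity and Lemma~\ref{lem:sample}(b) give $f\ge N^{d-1-o(1)}$ on $Q$. By Lemma~\ref{lem:sample}(d), every grid cell inside $Q$ contains at least $n_0=N^{d-o(1)}$ subjects.

Form $n_0$ disjoint sets of subjects, each with one member in every such cell. Let $g$ be a polynomial of degree at most $m$. Markov's inequality for polynomials bounds its partial derivatives on $Q$ by $Cm^2\sup_Q|g|$. Every point of $Q$ is within $CL^{-5}$ of each of our sets, and $m^2L^{-5}\to0$. Hence $|g(\bm y)|$ is at most twice the maximum of $|g|$ on any one set. By the Hahn--Banach theorem, each set carries weights of $\ell_1$ norm at most $2$ that reproduce $g(\bm y)$ for all such $g$. Let $\bom_d$ be the average of these $n_0$ weight vectors. The last claim follows from the Taylor approximation.
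\end{proof}

\subsection{An Extremal Function}\label{app:extremal}

One function gives both the upper and the lower bounds. Fix $\ell,r,P,A$ as in Proposition~\ref{prop:design}. Let $\partial_1$ and $\partial_2$ denote derivatives in $\Re s$ and $\Im s$. Put $S(t):=\Re\arcsin t$, with the principal branch. On $\Re t\ge0$ this function is continuous and takes values in $[0,\pi/2]$. It equals $0$ on the imaginary axis and $\pi/2$ on $[1,\infty)$, and it is harmonic elsewhere.

Let $w_0:=\arcsin r$. On the strip $0<\Re w<\pi/2$ define
\[
t(w):=\frac{\tan w}{\tan w_0},\qquad Z(w):=P\,t(w)+\frac{2\ell}{\pi}w .
\]
Then $Z(w_0)=\gamma$. If $P=0$, the image of $Z$ is the strip $0<\Re s<\ell$, and we let $\Gamma$ be the line $\Re s=\ell$.

Suppose $P>0$. On the upper half of the strip $\Im Z'>0$, so $Z$ is injective on this convex set. Also $Z$ preserves the sign of the imaginary part and increases on the real segment, so it is injective on the whole strip. It maps the left edge onto the imaginary axis. On the right edge,
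\[
Z(\pi/2+iy)=\ell+iY(y),\qquad Y(y):=P\cot w_0\coth y+2\ell y/\pi .
\]
The function $Y$ is odd. On $y>0$ it is convex and tends to infinity at both ends; let $y_0>0$ be its minimum there. Moreover $Z\to\infty$ as $w\to\pi/2$ or $|\Im w|\to\infty$. Thus $Z$ maps the strip conformally onto the right half-plane minus the two rays $\Gamma:=\{\ell+iy:|y|\ge y_0\}$.

In both cases let $\cD$ be the image of the strip with the slit $[\gamma,\infty)$ removed. Define
\begin{equation}\label{eq:Phi}
\Phi(Z(w)):=P\,S(t(w))+\frac{2\ell r}{\pi}\,S\Big(\frac{\sin w}{r}\Big).
\end{equation}
The right side equals $0$ on the left edge, $\ell r$ on the right edge, and $A$ on $[w_0,\pi/2)$. So $\Phi$ extends continuously to $\mathbb{C}$ if we put $\Phi(s):=\Re s$ for $\Re s\le0$, $\Phi:=\ell r$ on $\Gamma$ and, when $P=0$, $\Phi:=\ell r=A$ for $\Re s\ge\ell$.

\begin{lemma}\label{lem:Phi}
\begin{enumerate}[(a)]
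\item $\Phi$ is harmonic on $\cD$, equals $A$ on $[\gamma,\infty)$, and satisfies $0\le\Phi\le A$ on $\Re s\ge0$. Its right-hand derivative at $0$ is $\partial_1\Phi(0)=1$.
\item $\Phi$ is superharmonic and uniformly continuous on $\mathbb{C}$.
\item $\Phi\ge\ell r$ on the line $\Re s=\ell$.
\item For some $Y_0$, we have $\Phi(s)\le\Re s$ outside the rectangle $\{0<\Re s<A,\ |\Im s|<Y_0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $1-r^{-2}\sin^2w=(1-t^2)\cos^2w$. Differentiating \eqref{eq:Phi} therefore gives, on $\cD$,
\begin{equation}\label{eq:gradient}
\partial_1\Phi-i\,\partial_2\Phi=(1-t^2)^{-1/2}.
\end{equation}
Part (a) follows from this, \eqref{eq:Phi} and the properties of $S$.

The gradient is bounded outside any neighborhood of $\gamma$, which gives uniform continuity. Where $\Phi$ attains its maximum $A$, the super-mean-value inequality is immediate. It remains to check that $\partial_1\Phi$ does not increase as we cross the imaginary axis or, for $P>0$, the rays. The endpoints of the rays are removable because $\Phi$ is continuous. On the axis $t$ is imaginary, so the slope goes from $1$ to $(1+|t|^2)^{-1/2}\le1$. At $Z(\pi/2+iy)$ with $y>0$, the slope is $(1+\cot^2w_0\coth^2y)^{-1/2}$, which increases in $y$. A point of the upper ray other than its endpoint has two preimages. The one reached from the left has $Y'(y)>0$, so it has the larger $y$ and the larger slope. The lower ray is symmetric. This proves (b).

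If $\Im s>0$, then $t$ is in the first quadrant and \eqref{eq:gradient} gives $\partial_2\Phi<0$. With the symmetry $\Phi(\bar s)=\Phi(s)$ and the value $\ell r$ on $\Gamma$, this proves (c).

The gradient has modulus above one only where $|1-t^2|<1$. There $|t|<\sqrt2$ and $|\arg t|<\pi/4$, so $w$ and $Z(w)$ are bounded. Hence $\partial_1\Phi\le1$ along all horizontal lines far enough from the real axis, and $\Phi\le\Re s$ on them. The same inequality holds for $\Re s\le0$ by definition and for $\Re s\ge A$ by (a). This proves (d).
\end{proof}

\subsection{The Extrapolation Weights}\label{app:weights}

We use Theorem 4.4.2 of \citet{Hormander1990} in one variable. If $\varphi$ is subharmonic on $\mathbb{C}$ and $\int|g|^2e^{-\varphi}<\infty$, there is a function $h$ with
\begin{equation}\label{eq:hormander}
\bar\partial h=g,\qquad \int|h|^2e^{-\varphi}(1+|s|^2)^{-2}\le\int|g|^2e^{-\varphi}.
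\end{equation}

\begin{lemma}\label{lem:filter}
Given $\eps>0$ and $C_1>1$, there is an $\eta\in(0,1/4)$ with the following property. For large $N$ there are finitely many $d_j\in[\eta/2,1]$ and real $k_j$ such that
\begin{align}
\sum_j|k_j|&\le N^{-\eta^2/2},\label{eq:f1}\\
\sum_j|k_j|N^{\ell d_j}&\le N^{\ell(1-r)+\eps},\label{eq:f2}\\
\Big|1-\sum_jk_jN^{sd_j}\Big|&\le N^{s-A+\eps}\qquad\text{for all } s\in[\gamma-\eta,C_1].\label{eq:f3}
\end{align}
\end{lemma}

\begin{proof}
For small $\eta<\gamma/4$, define
\[
\Psi(s):=(1-\eta)(\Re s-\eta)-(1-2\eta)\,\Phi(s-\eta).
\]
This function is subharmonic and uniformly continuous. Let $Q$ be the rectangle of Lemma~\ref{lem:Phi}(d) shifted right by $\eta$. Outside $Q$ we have $\Psi(s)\ge\eta(\Re s-\eta)$.

Take a smooth $\chi$ with $0\le\chi\le1$ that equals one on $Q$, vanishes beyond distance $1/L$ from $Q$, and has $|\bar\partial\chi|\le CL$. On the support of $\bar\partial\chi$ we have $\Psi\ge-1/L$. Let $E(s):=(\sinh(\delta s)/(\delta s))^4$, with $\delta>0$ so small that $E$ has no zeros within distance $1$ of $Q$.

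Apply \eqref{eq:hormander} with $\varphi=2L\Psi$ and $g=\bar\partial\chi/E$. The right side is $O(L)$, and $h$ is smooth because $g$ is. On the disc $\Delta$ of radius $1/L$ about $s$, the Cauchy--Pompeiu formula gives
\[
|h(s)|\le CL\,\|h\|_{L^2(\Delta)}+CL^{-1}\sup_\Delta|g| .
\]
The function $\Psi$ varies by $o(1)$ on $\Delta$. The second term is bounded, and it vanishes unless $\Psi(s)\ge-o(1)$. Thus $|h(s)|\le N^{\Psi(s)+o(1)}(1+|s|)^2$ uniformly in $s$. The function $K:=\chi-Eh$ is entire, and
\begin{equation}\label{eq:K}
|K(s)-\chi(s)|\le N^{\Psi(s)+o(1)}\,e^{4\delta|\Re s|}\,(1+|s|)^{-2}.
\end{equation}

Define the continuous function
\[
k(d):=\frac{L}{2\pi}\int_{\mathbb{R}}K(x+iy)\,N^{-(x+iy)d}\,dy .
\]
By \eqref{eq:K} and Cauchy's theorem it does not depend on $x$. By Fourier inversion, $K(s)=\int k(u)N^{su}\,du$. We now choose $x$ in several ways.
\begin{itemize}
\item For $x\le\eta$ we have $\Psi=\eta(x-\eta)$, and for $x\ge\eta$ we have $\Psi\le(1-\eta)x$. Letting $x\to-\infty$ and $x\to+\infty$ shows that $k$ vanishes outside $[\eta/2,1]$ for large $N$.
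\item At $x=0$ we have $\chi=0$ and $\Psi=-\eta^2$. Hence $|k(d)|\le N^{-\eta^2+o(1)}$.
\item At $x=\ell+\eta$, Lemma~\ref{lem:Phi}(c) gives $\Psi\le\ell(1-r)+\eta$. Hence $|k(d)|N^{\ell d}\le N^{\ell(1-r)+\eta+o(1)}$.
\end{itemize}

Finally, let $s\in[\gamma-\eta,C_1]$. Since $\Phi=A$ on $[\gamma,\infty)$ and $\Phi$ is continuous, $\Psi(s)\le s-A+\eps/2$ if $\eta$ is small. Also $\chi(s)\ne1$ only if $s\ge A$, where $1\le N^{s-A}$. So \eqref{eq:K} gives $|1-K(s)|\le N^{s-A+\eps/2+o(1)}$. Take $\eta<\eps/2$, replace $k$ by its real part, and approximate the integral by a fine Riemann sum.
\end{proof}

Fix $\eps<A$ and a constant $C_1>1$ with $|\bbeta^\top\x_i|\le(C_1-1)L$. Put $k_0:=1-\sum_jk_jN^{d_j}$, so that $|k_0|\le N^{1-A+\eps}$ by \eqref{eq:f3}. With the vectors of Lemma~\ref{lem:local} for subject $i$, define
\begin{equation}\label{eq:c}
\cc^{(i)}:=\sum_jk_jN^{d_j}\,\bom_{d_j}+k_0\,\bom_1 .
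\end{equation}

\begin{lemma}\label{lem:weights}
For large $N$, the entries of $\cc^{(i)}$ sum to one and are carried by subjects whose covariates have norm at most $(1-\eta/2)\|\x_i\|+1$. For some fixed $\eta'>0$ we have $\|\cc^{(i)}\|_\infty\le N^{-\eta'}$. For all $\bbeta\in\Omega$:
\begin{enumerate}[(a)]
\item $|\mu_i-\bmu^\top\cc^{(i)}|\le2N^{1-A+\eps}+1$.
\item If $\ell=1-1/q$ and $\|\z\|_q\le N^{1/q}$, then $|\z^\top\cc^{(i)}|\le N^{1-\ell r+\eps+o(1)}$.
\item If $\ell=\gamma/2$, then $\|\bD^{1/2}\cc^{(i)}\|_2^2\le N^{1-\gamma r+2\eps+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims are immediate. The bound on $\|\cc^{(i)}\|_\infty$ follows from $\|\bom_d\|_\infty\le N^{-d+o(1)}$, \eqref{eq:f1} and $\eps<A$.

Let $s:=1-\bbeta^\top\x_i/L$. By \eqref{eq:moments} it lies in $[\gamma-\eta,C_1]$, and
\[
\mu_i-\sum_jk_jN^{d_j}e^{(1-d_j)\bbeta^\top\x_i}=N^{1-s}\Big(1-\sum_jk_jN^{sd_j}\Big).
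\]
By \eqref{eq:f3} this is at most $N^{1-A+\eps}$ in absolute value. The last term of \eqref{eq:c} adds $|k_0|$, and the errors from Lemma~\ref{lem:local} add $O(N^{-9})$. This proves (a).

Suppose a seminorm satisfies $\|\bom_d\|\le F\,N^{(\ell-1)d}$ for all $d\in[\eta/2,1]$. Then \eqref{eq:f2} and $A\ge\ell r$ give
\[
\|\cc^{(i)}\|\le2F\,N^{\ell(1-r)+\eps}.
\]
In case (b), H\"older's inequality gives $|\z^\top\bom_d|\le N^{1/q}\|\bom_d\|_1^{1-1/q}\|\bom_d\|_\infty^{1/q}$, so we may take $F=N^{1-\ell+o(1)}$. In case (c), the means on the support of $\bom_d$ are at most $N^{b(1-d)+o(1)}$. Hence $\|\bD^{1/2}\bom_d\|_2\le N^{b(1-d)/2-d/2+o(1)}$, and we may take $F=N^{b/2+o(1)}$.
\end{proof}

\subsection{Analysis of the Design (Proof of Proposition~\ref{prop:design})}\label{app:design}

Let $R_k:=(1-\eta/4)^k\max_i\|\x_i\|$, and let $J=O(\log L)$ be the first index with $R_J\le\sqrt L$. For $1\le k\le J$, shell $k$ is $\{i:R_k<\|\x_i\|\le R_{k-1}\}$. The core is $\{i:\|\x_i\|\le R_J\}$. For large $N$ we have $(1-\eta/2)R_{k-1}+1\le R_k$. So the weights of a subject in shell $k$ touch only later shells and the core.

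\emph{Validity.} A vertex of the polytope in Step 1 has at most $M$ fractional coordinates. Each round therefore decides at least a quarter of the shell's undecided subjects, and there are $O(L)$ rounds per shell. Step 2 is applied to at most $2MJ=N^{o(1)}$ subjects in all. Before its own shell is processed, a probability thus moves by at most $2MJN^{-\eta'}=o(1)$ and stays in $(0,1)$.

Every step preserves the total $\theta N$. The last undecided subjects of the core therefore have an integer total, and their probabilities are a mixture of $0$--$1$ vectors with that total. Every step has conditional mean zero. Hence Assumption~\ref{ass:design} holds.

\emph{Imbalance.} Step 1 preserves weighted sums of polynomials of degree at most $m$. So altogether it contributes $O(N^{-9})$ to $\bmu^\top(\W-\theta\one)$. Each subject in Step 2 contributes at most the bound in Lemma~\ref{lem:weights}(a). The final rounding contributes at most $2Me^{C\sqrt L}$. So every allocation satisfies
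\[
|\bmu^\top(\W-\theta\one)|\le N^{o(1)}(1+N^{1-A+\eps}).
\]

\emph{Randomness.} Write $\W-\theta\one=\bm H-\bm G$, where $\bm G:=\sum\xi_i\cc^{(i)}$ is summed over the subjects of Step 2. The vector $\bm H$ consists of the increments of Step 1 and at most $2M(J+1)$ further entries bounded by one. The increments are martingale differences. Each has a block-diagonal conditional covariance whose blocks have trace at most $M/2$. Hence $\E\bm H\bm H^\top\preceq N^{o(1)}\bm I$, and
\begin{equation}\label{eq:cov}
\bS\preceq N^{o(1)}\bm I+C\,\E\,\bm G\bm G^\top .
\end{equation}
If $\|\z\|_q\le N^{1/q}$ with $q\ge2$, then $\|\z\|_2^2\le N$. When $\ell=1-1/q$, Lemma~\ref{lem:weights}(b) now gives
\[
\z^\top\bS\z\le N^{o(1)}(N+N^{2-2\ell r+2\eps}).
\]
The Frobenius norm is monotone on positive semidefinite matrices. When $\ell=\gamma/2$, Equations~\ref{eq:moments} and \ref{eq:cov} and Lemma~\ref{lem:weights}(c) therefore give
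\begin{align*}
\sqrt{\cR}=\|\bD^{1/2}\bS\bD^{1/2}\|_F&\le N^{o(1)}\|\bD\|_F+C\,\E\|\bD^{1/2}\bm G\|_2^2\\
&\le N^{o(1)}\big(N^{\max\{1/2,b\}}+N^{1-\gamma r+2\eps}\big).
\end{align*}
Since $b\le1-\gamma r$, replacing $\eps$ by $\eps/3$ proves all three claims. \qed

\subsection{Lower Bounds for Any Design}\label{app:lower}

The reciprocal of the supremum in Assumption~\ref{ass:coefficients} is the gauge of a convex neighborhood of zero, so it is continuous in $\bbeta$. Thus some $\bbeta_*\in\Omega$ has tail index $\alpha$. Put $u_i:=\alpha\bbeta_*^\top\x_i$, and label the subjects so that $u_1>u_2>\cdots$. In the exponential model, $u_i=x_i$.

\begin{lemma}\label{lem:top}
Fix $\sigma>3$. With probability at least $1-2/(\sigma-1)-o(1)$,
\begin{equation}\label{eq:top}
u_1\ge(1-o(1))L,\qquad \sum_ie^{u_i}\le N^{1+o(1)},\qquad \sum_{i\ge2}e^{\sigma u_i}\le\tfrac12e^{\sigma u_1}.
\end{equation}
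\end{lemma}

\begin{proof}
The second claim follows from Lemma~\ref{lem:sample}(c). Before ordering, the $u_i$ have a log-concave density and hence an increasing hazard rate. Its limit is $1$, by the choice of $\bbeta_*$. So their survival function $\bar F$ has the property that $-\log\bar F(u)$ is $1$-Lipschitz and asymptotic to $u$. This gives the first claim.

It also gives $e^{u_i-u_1}\le U_1/U_i$, where the $U_i:=\bar F(u_i)$ are uniform order statistics. Conditioning on $U_1$,
\[
\E\sum_{i\ge2}(U_1/U_i)^\sigma\le\frac{N-1}{\sigma-1}\,\E\frac{U_1}{1-U_1}=\frac1{\sigma-1}.
\]
Markov's inequality gives the third claim.
\end{proof}

Since $\sigma$ is arbitrary, it suffices to prove each lower bound on the event \eqref{eq:top}, for fixed $\sigma$ and all large $N$. Given a design, define for complex $s$
\[
\mm(s):=\big(e^{(1-s)u_i}\big)_{i\le N},\qquad \Phi_N(s):=1-\frac{\log\|\bS^{1/2}\mm(s)\|_2}{L}.
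\]
The logarithm of the norm of a vector of entire functions is subharmonic, so $\Phi_N$ is superharmonic. The columns of $\bS^{1/2}$ are unit vectors. The triangle inequality and \eqref{eq:top} give, uniformly in $\Im s$,
\begin{align}
\Phi_N(s)&\ge\Re s-o(1)&&\text{for }-\sigma\le\Re s\le0,\label{eq:left}\\
\Phi_N(s)&\ge-o(1)&&\text{for }0\le\Re s\le1,\label{eq:right}\\
\Phi_N(1-\sigma)&\le1-\sigma+o(1).\label{eq:anchor}
\end{align}
In the exponential model all $u_i\ge0$, so \eqref{eq:right} holds for all $\Re s\ge0$. For real $s$, the vector $\mm(s)$ is $\bmu$ at $\bbeta=(1-s)\alpha\bbeta_*$. Therefore
\begin{equation}\label{eq:slit}
\Phi_N(s)\ge1-\frac{\log\cB}{2L}\qquad\text{for } s\in[\gamma,1],
\end{equation}
and in the exponential model this holds on $[\gamma,1+a]$.

We use two standard facts \citep[Chapters 3 and 4]{Ransford1995}. The \emph{two-constants theorem} bounds a superharmonic function from below by the average of its lower bounds on two parts of the boundary, weighted by harmonic measure. The \emph{extended minimum principle} says that, for a superharmonic function that is bounded below on a subdomain of a half-plane, no boundary condition is needed at infinity.

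\begin{lemma}\label{lem:nogain}
Let $\cU$ be a bounded domain containing $1-\sigma$ and a nondegenerate closed interval $I\subset(0,\infty)$. Let $\delta>0$. For large $N$, no design has $\Phi_N(s)-\Re s\ge-o(1)$ on $\cU$ and $\Phi_N(s)-\Re s\ge\delta$ on $I$.
\end{lemma}

\begin{proof}
Let $h_0>0$ be the harmonic measure of $I$ in $\cU\setminus I$, seen from $1-\sigma$. The two-constants theorem would give $\Phi_N(1-\sigma)-(1-\sigma)\ge\delta h_0-o(1)$. This contradicts \eqref{eq:anchor}.
\end{proof}

\begin{lemma}\label{lem:slope}
Let $\cD'$ be a domain in the right half-plane that contains the right half of a disc about $0$. Outside the exponential model, suppose also that $\cD'\subset\{\Re s<1\}$. Let $G$ be bounded and harmonic on $\cD'$, with boundary value zero on the imaginary axis and $\partial_1G(0)>1$. For large $N$, no design satisfies
\[
\Phi_N(s)\ge\limsup_{s'\to s}G(s')
\]
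at every finite boundary point $s$ where the right side is positive.
\end{lemma}

\begin{proof}
Otherwise \eqref{eq:right} and the extended minimum principle give $\Phi_N\ge G-o(1)$ on $\cD'$. By reflection, $G$ extends harmonically across the axis near $0$. Hence there is a $\kappa>1$ with $G(s)\ge\kappa\Re s$ on the right half of a small disc $\Delta$ about $0$. There we have $\Phi_N(s)-\Re s\ge(\kappa-1)\Re s-o(1)$. Together with \eqref{eq:left}, this contradicts Lemma~\ref{lem:nogain} for $\cU=\Delta\cup\{-\sigma<\Re s<0,\ |\Im s|<1\}$.
\end{proof}

For $\rho>0$, let $S_\rho(s):=(2/\pi)S(s/\rho)$. On the right half-plane this function lies in $[0,1]$, equals one on $[\rho,\infty)$ and is harmonic elsewhere. It vanishes on the imaginary axis, and $\partial_1S_\rho(0)=2/(\pi\rho)$.

\begin{lemma}\label{lem:tradeoff}
Let $\ell,r,P,A$ be as in Proposition~\ref{prop:design} and let $\eps>0$. There are $\eps'>0$ and $a\ge0$, not depending on $\sigma$, such that for large $N$ no design satisfies both
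\[
\Phi_N\ge\ell r+\eps\ \text{ on the line }\Re s=\ell,\qquad \Phi_N\ge A-\eps'\ \text{ on } I .
\]
Here $I=[\gamma,\ell]$ if $P=0$. If $P>0$, the claim is for the exponential model with $I=[\gamma,1+a]$.
\end{lemma}

\begin{proof}
Let $h$ be the harmonic measure of $\Gamma$ in the domain $\cD$ of Section~\ref{app:extremal}. It is positive and vanishes on the imaginary axis, so $\partial_1h(0)>0$ by Hopf's lemma. Put
\[
G:=(1-\eps'/A)\,\Phi+\eps h-A\,S_{1+a},
\]
omitting the last term if $P=0$. The upper boundary limits of $G$ are at most $\ell r+\eps$ on $\Gamma$, at most $A-\eps'$ on $I\setminus\Gamma$, and nonpositive elsewhere. By Lemma~\ref{lem:Phi}(a),
\[
\partial_1G(0)\ge1-\frac{\eps'}{A}+\eps\,\partial_1h(0)-\frac{2A}{\pi(1+a)} .
\]
This exceeds one for small $\eps'$ and large $a$. Now apply Lemma~\ref{lem:slope}.
\end{proof}

\subsection{Proofs of the Theorems}\label{app:theorems}

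\subsubsection*{Proof of Theorem~\ref{thm:familiar}}

(i) The upper bound follows from $\bmu^\top\bS\bmu\le\Lambda\sum_i\mu_i^2$ and \eqref{eq:moments}. For the lower bound we may assume $\Lambda\le N^{o(1)}$. On $\cU=\{-\sigma<\Re s<1/2,\ |\Im s|<1\}$, Equation~\ref{eq:top} gives
\[
\|\bS^{1/2}\mm(s)\|_2^2\le\Lambda\sum_ie^{2(1-\Re s)u_i}\le N^{2(1-\Re s)+o(1)} .
\]
That is, $\Phi_N(s)\ge\Re s-o(1)$ on $\cU$. Suppose $\cB\le N^{2b-4\delta}$ with $0<\delta<1/2-\gamma$. Then \eqref{eq:slit} gives $\Phi_N(s)-s\ge\delta$ on $[\gamma,\gamma+\delta]$, which contradicts Lemma~\ref{lem:nogain}.

(ii) For a block design, $\bS$ has zero row sums and nonpositive off-diagonal entries. At $\bbeta_*$ we have $\mu_i=e^{bu_i}$, so by \eqref{eq:top},
\[
\bmu^\top\bS\bmu=\sum_{i<j}|\Sigma_{ij}|(\mu_i-\mu_j)^2\ge(\mu_1-\mu_2)^2\ge(1-2^{-b/\sigma})^2\,N^{2b-o(1)} .
\]
This proves the claim. \qed

\subsubsection*{Proof of Theorem~\ref{thm:worst}}

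Let $\mathcal{Z}:=\sup\{\z^\top\bS\z:\|\z\|_q\le N^{1/q}\}$. Since $\z$ may be replaced by $-\z$, the supremum of $\vv^\top\bS\vv$ lies between $\cB+\mathcal{Z}$ and $2(\cB+\mathcal{Z})$. Take $\ell=1-1/q$ and $r=\sin(\pi\gamma/(2\ell))$. As $\gamma<1/2\le\ell$, we have $r\in(0,1)$, $P=0$ and $A=\ell r$. We must show that the infimum of $\cB+\mathcal{Z}$ is $N^{\max\{1,2-2A\}+o_P(1)}$.

The upper bound is Proposition~\ref{prop:design}(i) and (ii). For the lower bound, averaging over vectors $\z$ of independent signs gives $\mathcal{Z}\ge\operatorname{tr}\bS=N$. On the line $\Re s=\ell$, the entries of $\mm(s)$ have modulus $e^{u_i/q}$, so $\|\mm(s)\|_q\le N^{1/q+o(1)}$. Applying the definition of $\mathcal{Z}$ to its real and imaginary parts gives
\begin{equation}\label{eq:line}
\Phi_N(s)\ge1-\frac{\log\mathcal{Z}}{2L}-o(1)\qquad\text{for }\Re s=\ell .
\end{equation}
By \eqref{eq:slit}, \eqref{eq:line} and Lemma~\ref{lem:tradeoff}, for each $\eps>0$ there is an $\eps'>0$ such that, for large $N$, no design has
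\begin{equation}\label{eq:both}
\mathcal{Z}\le N^{2-2A-4\eps}\qquad\text{and}\qquad\cB\le N^{2-2A+2\eps'} .
\end{equation}
In particular $\cB+\mathcal{Z}>N^{2-2A-4\eps}$, which completes the lower bound.

For $q=2$ we have $2A=\sin(\pi/\alpha)<1$ and $\mathcal{Z}=N\Lambda$. This gives \eqref{eq:sine}. A sequence attaining that rate has both $\cB$ and $N\Lambda$ at most $N^{2-2A+o_P(1)}$. Since \eqref{eq:both} is impossible, $N\Lambda>N^{2-2A-4\eps}$ with probability tending to one. This gives \eqref{eq:degree}. \qed

\subsubsection*{Proof of Theorem~\ref{thm:mean}}

A positive fraction of the subjects lie in a fixed ball. With \eqref{eq:moments}, this gives $N/C\le\operatorname{tr}\bD\le N^{1+o(1)}$ uniformly on $\Omega$, with probability tending to one.

(i) Apply Proposition~\ref{prop:design}(i) with $\ell=1/2$ and small $r$. Since $A\to\pi\gamma/2$ as $r\to0$, we get $\inf_{\W}\cB\le N^{\max\{0,2-\pi\gamma\}+o_P(1)}$. The rate follows from \eqref{eq:mean}. If $\alpha>\pi/(\pi-1)$, then $\pi\gamma>1$. So some sequence of designs has $\cB=o_P(N)$ and is efficient.

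(ii) Take any $A'$ with $2A'>\pi\gamma(a+1)/(a+b)$, and put $G:=A'(S_\gamma-S_{1+a})$ on the right half-plane minus $[\gamma,\infty)$. Its boundary values are at most $A'$ on $[\gamma,1+a]$ and zero elsewhere. Also
\[
\partial_1G(0)=\frac{2A'}{\pi}\Big(\frac1\gamma-\frac1{1+a}\Big)=\frac{2A'(a+b)}{\pi\gamma(a+1)}>1 .
\]
Lemma~\ref{lem:slope} and \eqref{eq:slit} show that $\cB>N^{2-2A'}$ for every design when $N$ is large. Together with the lower bound on $\operatorname{tr}\bD$, this proves the claim. \qed

\subsubsection*{Proof of Theorem~\ref{thm:tail}}

For $j\ge2$, the $j$th cumulant of $z_i$ is $\kappa_{j,i}=\theta^{-j}\E y_{T,i}+(1-\theta)^{-j}\E y_{C,i}$. It is of order $\mu_i$, and $\kappa_{3,i}^2\le\kappa_{2,i}\kappa_{4,i}$ by the Cauchy--Schwarz inequality. With $\bm g:=\bS\bmu$, expanding the quadratic form gives
\[
\operatorname{Var}_{\z}(\vv^\top\bS\vv)=2\cR+\sum_i\big(\kappa_{4,i}+4g_i\kappa_{3,i}+4g_i^2\kappa_{2,i}\big),
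\]
which is the variance formula of \citet{Azriel2022}. Each summand lies between $0$ and $2\kappa_{4,i}+8g_i^2\kappa_{2,i}$. Moreover $\sum_ig_i^2\kappa_{2,i}=\bmu^\top\bS\bD\bS\bmu\le\sqrt{\cR}\,\bmu^\top\bS\bmu$. Writing $\bar\cR:=\sup_{\bbeta\in\Omega}\cR$, we obtain
\begin{equation}\label{eq:Q}
\max\big\{\cB,\ c\sqrt{2\bar\cR}\big\}\le\tilde Q\le C\big(\cB+\sqrt{\bar\cR}\big)+N^{1/2+o(1)} .
\end{equation}

Take $\ell=\gamma/2$. For every $r\in(0,1)$ we then have $P>0$ and
\[
2A=\gamma(\pi-\arcsin r+r)>2\gamma .
\]
If $1/\pi<\gamma\le\gamma_0$, choose $r$ with $\arcsin r=\pi-1/\gamma$. Then $r=\sin(1/\gamma)$ and
\begin{equation}\label{eq:balance}
2-2A=1-\gamma r=e(\gamma)\ge1/2 .
\end{equation}

(i) In this range the claim follows from \eqref{eq:Q}, \eqref{eq:balance} and Proposition~\ref{prop:design}(i) and (iii). For $\gamma\le1/\pi$, let $r\to0$ instead. The exponent tends to $\max\{2-\pi\gamma,1\}=e(\gamma)$. For $\gamma>\gamma_0$, apply the proposition with $\gamma_0$ in place of $\gamma$.

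(ii) For $\gamma\le1/\pi$, use $\tilde Q\ge\cB$ and the proof of Theorem~\ref{thm:mean}(ii) with $a$ large. For $\gamma\ge\gamma_0$, use $\cR\ge\sum_i\kappa_{2,i}^2\ge N/C$ at $\beta=0$.

In the middle range, suppose $\tilde Q\le N^{e(\gamma)-\eps}$. By \eqref{eq:slit} and \eqref{eq:balance}, $\Phi_N\ge A$ on $[\gamma,1+a]$. Now take $\bD$ at $\beta=b$. On the line $\Re s=\ell$ the entries of $\mm(s)$ have modulus $e^{(1+b)x_i/2}$, so
\[
\|\bS^{1/2}\mm(s)\|_2^2\le\sqrt{\cR}\;\|\bD^{-1/2}\mm(s)\|_2^2\le C\tilde Q\sum_ie^{x_i}\le N^{1+e(\gamma)-\eps+o(1)} .
\]
Since $(1-e(\gamma))/2=\ell r$, we get $\Phi_N\ge\ell r+\eps/3$ on that line for large $N$. This contradicts Lemma~\ref{lem:tradeoff}, applied with $\eps/3$, for the $a$ that it provides.

(iii) The bound follows from Theorem~\ref{thm:familiar}(ii) and \eqref{eq:Q}. We have $2/\alpha=2-2\gamma$. This exceeds $e(\gamma)$ in the first range because $\pi>2$, in the second because $A>\gamma$, and in the third when $\alpha<4$. \qed

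\end{document}
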